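# Distribution-free conditional quantile prediction under fixed design: the minimax Kolmogorov radius

Claude

*Autonomous unpublished manuscript*

**Public summary**

- We study linear models with a full-rank fixed design and i.i.d. errors from an arbitrary distribution.
- We determine, up to absolute constants, the smallest Kolmogorov radius that is valid simultaneously on a bounded feature set containing the design points.
- A regress-then-robustify method attains this radius. When the radius is small, it also certifies the regret of its quantile predictions.

**Abstract:** Finite-sample guarantees for distributionally robust quantile prediction under fixed design rely on tail or moment bounds for the errors. We determine what can be guaranteed without them. Consider a linear model with i.i.d. errors, any design that has full rank after an intercept is added, and any bounded feature set containing the design points. For $\eta\le1/2$, let $\gamma_\eta$ be the $(1-\eta)$-quantile of the largest least squares error on this set under standard normal noise. We prove that the minimax radius of simultaneous $(1-\eta)$-confidence Kolmogorov balls for the conditional distributions is $\min\{1,\gamma_\eta\}$, up to absolute constants. The worst case is taken over all error distributions, with no moment, density, or symmetry condition. This extends the Dvoretzky–Kiefer–Wolfowitz inequality to regression and shows that normal errors are least favorable, up to constants, for every such design. The randomized estimator attaining the radius can be consistent where least squares and ordinary quantile regression are not.

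**Keywords:** distributionally robust optimization; conditional quantile prediction; fixed design; Dvoretzky–Kiefer–Wolfowitz inequality; finite-sample guarantee

**2020 Mathematics Subject Classification:** 62G15; 62J05; 62C20; 90C17

## 1 Introduction

Quantile regression [1] predicts a conditional quantile by sample average approximation (SAA). Distributionally robust optimization (DRO) adds a finite-sample guarantee by optimizing over an ambiguity set that contains the true distribution with high probability [2]. For predetermined features, Qi et al. [3] proposed fitting ordinary least squares (OLS) and placing a Wasserstein ball around the residuals. Cheng and Xie [4] extended this method to $p$-Wasserstein balls under a light-tail assumption. Zhang et al. [5] obtained guarantees of order $N^{-1/2}$ under finite-moment assumptions. In all three works, the radius depends on bounds for the unknown error distribution.

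Without features, no such bounds are needed. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [6, 7] gives a Kolmogorov ball of radius $\sqrt{\log(2/\eta)/(2N)}$ that has confidence $1-\eta$ for every distribution. This ball controls all quantiles at once and is a standard ambiguity set [8]. We ask what replaces this radius under a fixed design.

Existing regression theory does not answer the question. Huber [9], Portnoy [10], and Mammen [11] studied M-estimators and residual distributions in growing dimension under regularity and growth conditions. Lei et al. [12] proved coordinatewise normality for certain fixed designs, with errors that are smooth functions of normal variables. The closest result without moment conditions is that of d'Orsi et al. [13]. For fixed designs, they assume symmetric errors and bound the average squared error of the fitted values. A distribution-free Kolmogorov bound requires more. It must hold at every feature vector, it must overcome the bias caused by asymmetry, and it requires exact recovery of the slope when the errors have a large atom.

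Our main result, Theorem 2, concerns a linear model with i.i.d. errors and a full-rank design. On any bounded feature set containing the design points, and for $\eta\le1/2$, the smallest distribution-free radius $r^*_\eta$ satisfies

$$\tfrac16\min\{1,\gamma_\eta\}\le r^*_\eta\le C\min\{1,\gamma_\eta\}.$$

Here $C$ is an absolute constant, and $\gamma_\eta$ is the half-width of the constant-width OLS confidence band under $N(0,1)$ errors. No logarithmic factor is lost.

The estimator uses pairwise differences [14] and random weights [15]. These classical devices let us write the estimation error as an odd Lipschitz function of a uniform point in a cube. Symmetry and Gaussian functional inequalities play related roles in Ref. [12]. We add two ingredients. The first is a sequence of losses that focus on successively smaller clusters of the error distribution. The second is a matrix Chernoff bound [16, 17] in which a Gaussian width replaces the logarithm of the dimension. A related dimension-free bound is due to van Handel [18].

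Section 2 formulates the problem. Section 3 constructs the estimator and reformulates the robust decision problem. Section 4 proves the finite-sample guarantee and its optimality. Section 5 compares the method with OLS and SAA, and Section 6 concludes.

## 2 Problem formulation

Throughout, $c,C,C_1$ are positive absolute constants, and $c,C$ may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. The level $\eta\in(0,1/2]$ is fixed.

### 2.1 Kolmogorov distance

We use the same symbol for a distribution and its distribution function.

**Definition 1.** The Kolmogorov distance is $d_K(F,G)=\sup_t|F(t)-G(t)|$. For $\delta\in(0,1)$, let $\omega(\delta)$ be the length of a shortest closed interval with $F$-mass at least $\delta$.

A shortest interval exists by compactness and may be a single point. Let $j$ be a positive integer. If $\omega(\delta)>0$, cutting an interval into $j+1$ equal parts shows that

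$$F(\Delta)\le(j+1)\delta\quad\text{for every interval }\Delta\text{ of length at most }j\,\omega(\delta).\tag{1}$$

### 2.2 Fixed design and the minimax radius

We observe

$$y_i=\beta^\top x_i+\varepsilon_i,\qquad i=1,\dots,N,\tag{2}$$

where $x_i\in\mathbb R^q$ are fixed and the $\varepsilon_i$ are i.i.d. from an arbitrary distribution $F$. The intercept is absorbed into $F$. The response at a feature vector $x$ has distribution $F_x(t)=F(t-\beta^\top x)$. Predictions are required on a set $\mathcal X\subset\mathbb R^q$.

**Assumption 1.** The matrix with rows $(1,x_i^\top)$ has rank $q+1$. The set $\mathcal X$ is bounded and contains $x_1,\dots,x_N$.

**Definition 2.** The minimax radius $r^*_\eta$ is the infimum of all $r$ for which some possibly randomized estimator $(\hat F_x)_{x\in\mathcal X}$ satisfies

$$\mathbb P\Big\{\sup_{x\in\mathcal X}d_K(\hat F_x,F_x)\le r\Big\}\ge1-\eta\quad\text{for all }\beta\text{ and all }F.\tag{3}$$

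### 2.3 The Gaussian benchmark

The problem is invariant under invertible affine changes of the features. We therefore normalize so that $\sum_ix_i=0$ and $\sum_ix_ix_i^\top=I$. Put $\tilde x=(N^{-1/2},x^\top)^\top$, so that $\sum_i\tilde x_i\tilde x_i^\top=I$. For $g\sim N(0,I_{q+1})$, define

$$Z=\sup_{x\in\mathcal X}|g^\top\tilde x|,\qquad w=\mathbb EZ,\qquad h=\sup_{x\in\mathcal X}|\tilde x|^2\ge\frac{q+1}N.$$

Thus $h$ is the largest leverage on $\mathcal X$. The variable $Z$ is distributed as the largest error on $\mathcal X$ of OLS with an intercept under $N(0,1)$ noise. Let $\gamma_\eta$ be the $(1-\eta)$-quantile of $Z$, and put

$$\Gamma(\zeta)=w+\sqrt{h\log(2/\zeta)},\qquad\|v\|=\sup_{x\in\mathcal X}|v^\top x|.$$

Gaussian concentration gives $\gamma_\eta\le w+\sqrt{2h\log(1/\eta)}$. Since $\operatorname{Var}Z\le h$, we have $\gamma_\eta\ge\gamma_{1/2}\ge w-\sqrt h$. Considering one $x$ at a time gives $\gamma_\eta\ge\sqrt h\,\Phi^{-1}(1-\eta/2)$, where $\Phi$ is the standard normal distribution function. Hence

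$$c\,\Gamma(\eta)\le\gamma_\eta\le C\,\Gamma(\eta).\tag{4}$$

### 2.4 Known inequalities

We use the following published results.

**Lemma 1.** Let $A\subset\mathbb R^d$ be bounded, let $w(A)=\mathbb E\sup_{a\in A}|a^\top g|$ with $g\sim N(0,I_d)$, and let $\zeta\in(0,1/2]$.

(i) (Ref. [19]) If $A$ is finite, it lies in the closed convex hull of $0$ and a sequence $a_1,a_2,\dots$ with $|a_k|\sqrt{\log(k+1)}\le Cw(A)$.

(ii) (Ref. [19]; see Ref. [20] for the tail form) Suppose a random vector $\nu$ satisfies $\mathbb Ee^{a^\top\nu}\le e^{\Lambda^2|a|^2/2}$ for all $a\in\mathbb R^d$. Then, with probability at least $1-\zeta$,

$$\sup_{a\in A}|a^\top\nu|\le C\Lambda\Big(w(A)+\sup_{a\in A}|a|\sqrt{\log(2/\zeta)}\Big).$$

(iii) (Ref. [17, Corollary 3.3]) For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Y$, $\mathbb E\operatorname{tr}e^{H+Y}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Y)$.

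(iv) (Ref. [21, Theorem 4.12]) Let $\sigma_i$ be independent uniform signs, and let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. For $p\ge1$, the $L^p$ norm of $\sup_{a\in A}|\sum_i\sigma_i\varphi_i(a_i)|$ is at most twice that of $\sup_{a\in A}|\sigma^\top a|$.

(v) (Ref. [22, Chapters 6 and 13]) Consider $n$ independent observations and a suitably measurable class of sets with VC dimension $d'$. With probability at least $1-\zeta$, all empirical frequencies are within $C\sqrt{(d'+\log(2/\zeta))/n}$ of their expectations. The standard symmetrization and chaining proof does not need identical distributions.

## 3 Estimator and tractable reformulation

### 3.1 Regression step

Let $C_*$ be a sufficiently large absolute constant. The constants in Lemmas 1–5 do not depend on it. In this section, assume $C_*\Gamma(\eta)\le1/2$. Put $\delta_k=2^{-k}$, and let $K\ge1$ be the largest integer with $\delta_K\ge C_*\Gamma(\eta)$.

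Arrange the observations in uniformly random order. From the start of the list, form $K$ successive folds, where fold $k$ consists of $n_k=\lfloor2^{k-K}N/32\rfloor$ disjoint pairs. This uses at most $N/8$ observations. Let $T$ be the set of remaining indices. For a pair $j=(i,i')$, put $z_j=x_i-x_{i'}$.

Let $\rho_\tau(u)=u(\tau-1_{\{u\le0\}})$. For each multiple $\tau\in(0,1)$ of $\delta_K/2$, compute a regression quantile

$$\vartheta_\tau\in\arg\min_{\vartheta\in\mathbb R^{q+1}}\sum_{i\in T}\rho_\tau(y_i-\vartheta^\top\tilde x_i).$$

All ties are resolved by a fixed measurable rule.

Start with $\beta_0=0$ and $s_0=\infty$. In round $k=1,\dots,K$, write $\delta=\delta_k$, $S=s_{k-1}$, and $e_i=y_i-\beta_{k-1}^\top x_i$, and perform two steps.

**Step 1 (find a cluster).** Find the smallest $s\ge0$ for which some $\tau$ and some $b\in\mathbb R$ satisfy

$$\#\{i\in T:\ |y_i-\vartheta_\tau^\top\tilde x_i|\le s,\ |e_i-b|\le2S\}\ge\delta|T|/8.\tag{5}$$

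If no $s<S$ works, set $(\beta_k,s_k)=(\beta_{k-1},S)$ and end the round. Otherwise set $s_k=s$ and keep the corresponding $b$.

**Step 2 (refit).** Let $\chi(u)=\max\{-1,\min\{u,1\}\}$, and define

$$\varphi(D)=\operatorname{sgn}(D)\min\Big\{\frac{|D|}{4s},\ 1,\ \Big(2-\frac{|D|}{4S}\Big)_+\Big\},$$

$$\psi(D;m)=1_{\{|m|\le4S\}}\varphi(D)+2^{21}\delta\Big[\chi\Big(\frac{m+D/2}{16S}\Big)-\chi\Big(\frac{m-D/2}{16S}\Big)\Big].\tag{6}$$

Division by $S=\infty$ gives zero. If $s=0$, the entry $|D|/(4s)$ is omitted. The loss $\ell(D;m)=\int_0^D\psi(u;m)\,du$ is even in $D$.

For each pair $j=(i,i')$ in fold $k$, put $m_j=(e_i+e_{i'})/2-b$ and draw an independent weight $W_j$ uniformly from $[0,1]$. Let $\beta_k$ solve

$$\min_{\theta\in\mathbb R^q}\ \sum_jW_j\,\ell(y_i-y_{i'}-\theta^\top z_j;\,m_j)\quad\text{s.t.}\quad\max_{l\le N}|(\theta-\beta_{k-1})^\top x_l|\le2S.\tag{7}$$

The first term of (6) uses only pairs near the cluster, which keeps its variance small. The second term restores convexity and adds variance of the same order.

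The output is $\hat\beta=\beta_K$, the error bound $\hat s=s_K$, and

$$\hat F_x(t)=\frac1N\sum_{i=1}^N1\{y_i+\hat\beta^\top(x-x_i)\le t\},\qquad r=20\delta_K.\tag{8}$$

The number $\Gamma(\eta)$ depends only on the features and on $\eta$. Given this number, the method solves $O(\sqrt N)$ linear programs and $O(\log N)$ problems of the form (7). The latter are convex on the event on which our guarantee holds. Step 1 needs only sorting and counting.

### 3.2 Robustification step

The expected quantile loss may be infinite, so we use regret, as in Ref. [23]. For $\alpha\in(0,1)$, the regret of a prediction $v\in\mathbb R$ is

$$R(v,G)=\sup_{v'}\mathbb E_G[\rho_\alpha(Y-v)-\rho_\alpha(Y-v')].$$

The robust prediction problem is

$$\hat R_x=\min_{v\in\mathbb R}\ \sup_{G:\,d_K(G,\hat F_x)\le r}R(v,G).\tag{9}$$

**Proposition 1.** Suppose $r<\min\{\alpha,1-\alpha\}$. Put $F^+=\min\{\hat F_x+r,1\}$ and $F^-=\max\{\hat F_x-r,0\}$. The supremum in (9) equals the convex, coercive, piecewise linear function

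$$U(v)=\max\Big\{\int_{-\infty}^v(F^+(t)-\alpha)_+\,dt,\ \int_v^\infty(\alpha-F^-(t))_+\,dt\Big\}.$$

**Proof.** The function $v\mapsto\mathbb E_G[\rho_\alpha(Y-v)-\rho_\alpha(Y)]$ is convex with right derivative $G(v)-\alpha$. Hence

$$R(v,G)=\max\Big\{\int_{-\infty}^v(G-\alpha)_+\,dt,\ \int_v^\infty(\alpha-G)_+\,dt\Big\}.$$

Every $G$ in the ball lies between $F^-$ and $F^+$, so $R(v,G)\le U(v)$. The first integral in $U$ is attained by setting $G=0$ to the left of the smallest atom of $\hat F_x$ and $G=F^+$ elsewhere. The second is attained by setting $G=1$ from the largest atom onward and $G=F^-$ elsewhere. The stated properties of $U$ follow because its integrands are monotone step functions, each vanishing in one tail and positive in the other. ∎

## 4 Finite-sample guarantee

We prove four lemmas and then combine them. The first is a matrix Chernoff bound.

**Lemma 2.** Let $v_1,\dots,v_n$ be adapted to a filtration and take values in twice the convex hull of $\{\pm\tilde x_1,\dots,\pm\tilde x_N\}$. Put $V=\sum_j\mathbb E_{j-1}[v_jv_j^\top]$, where $\mathbb E_{j-1}$ is expectation given the past. For $\zeta\in(0,1/2]$, with probability at least $1-\zeta$,

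$$\tfrac12V-C_1\Gamma(\zeta)^2I\ \preceq\ \sum_jv_jv_j^\top\ \preceq\ 2V+C_1\Gamma(\zeta)^2I.$$

**Proof.** Apply Lemma 1(i) to $\{\tilde x_1,\dots,\tilde x_N\}$. Omitting zero vectors, put $\hat a_k=a_k/|a_k|$ and

$$Q=\sum_k(k+1)^{-2}\hat a_k\hat a_k^\top,\qquad M=\log(2/\zeta)I-\log Q.$$

The $a_k$ span $\mathbb R^{q+1}$ and $\operatorname{tr}Q<1$. Hence $-\log Q$ and $M$ are positive definite, and $\operatorname{tr}e^{-M}\le\zeta/2$.

Since $Q\succeq(k+1)^{-2}\hat a_k\hat a_k^\top$, Jensen's inequality gives

$$\hat a_k^\top(-\log Q)\hat a_k\le\log(\hat a_k^\top Q^{-1}\hat a_k)\le2\log(k+1).$$

Thus $a_k^\top(-\log Q)a_k\le Cw^2$, and by convexity the same bound holds for every $\tilde x_i$. It follows that $v_j^\top Mv_j\le B:=C_1\Gamma(\zeta)^2$.

Put $Y_j=M^{1/2}v_jv_j^\top M^{1/2}/B$, so that $0\preceq Y_j\preceq I$. For $\lambda=\pm1$ we have $e^{\lambda Y_j}\preceq I+(e^\lambda-1)Y_j$. Therefore $\log\mathbb E_{j-1}e^{\lambda Y_j}\preceq(e^\lambda-1)\mathbb E_{j-1}Y_j$. Applying Lemma 1(iii) conditionally for $j=n,\dots,1$, and using monotonicity of the trace exponential, gives

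$$\mathbb E\operatorname{tr}\exp\Big(-M+\sum_j\big[\lambda Y_j-(e^\lambda-1)\mathbb E_{j-1}Y_j\big]\Big)\le\operatorname{tr}e^{-M}\le\zeta/2.$$

By Markov's inequality, the exponent is negative definite with probability at least $1-\zeta/2$. Multiplying it on both sides by $M^{-1/2}$ yields $\lambda\sum_jv_jv_j^\top\preceq(e^\lambda-1)V+BI$. The two values of $\lambda$ give the result. ∎

For Lemmas 3–5, assume $C_*\Gamma(\eta)\le1/2$ and put

$$\pi_k=n_k/N,\qquad\zeta_k=2^{-(K-k+1)}\eta/20,\qquad\Gamma_k=\Gamma(\zeta_k).$$

Since $N\delta_K^2\ge C_*^2$, the quantity rounded down in $n_k$ is at least 1. Hence $\pi_k\ge2^{k-K}/64$. Also $\Gamma_k^2\le C(K-k+1)\Gamma(\eta)^2$. Consequently

$$\pi_k\delta_k^2\ge2^{K-k}\delta_K^2/64\ge cC_*^2\,\Gamma_k^2.\tag{10}$$

Each use of (10) below requires only that $C_*$ exceed an absolute constant.

**Lemma 3.** With probability at least $1-2\sum_k\zeta_k$, the random order satisfies

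$$\Sigma_T:=\sum_{i\in T}\tilde x_i\tilde x_i^\top\succeq\tfrac12I,\qquad\tfrac14\pi_kI\preceq\sum_{j\in\text{fold }k}z_jz_j^\top\preceq7\pi_kI\quad(1\le k\le K).\tag{11}$$

**Proof.** Reveal the indices outside $T$ one at a time. The conditional second moments of their vectors $\tilde x_i$ sum to at most $I/7$. By Lemma 2 with $\zeta=\zeta_K$ and (10), their Gram matrix is at most $I/2$. This gives the first inequality.

Now reveal the indices in pairs. If the set $E$ of indices remains, the next difference satisfies

$$\mathbb E_{j-1}(v^\top z_j)^2=\frac2{|E|-1}\min_{a\in\mathbb R}\sum_{i\in E}(a+v^\top x_i)^2.$$

Since $T\subset E$, the minimum lies in $[|v|^2/2,|v|^2]$ whenever $\Sigma_T\succeq I/2$. The conditional second moments in fold $k$ then sum to a matrix between $\pi_kI$ and $3\pi_kI$. Apply Lemma 2 with $\zeta=\zeta_k$ to the vectors $(0,z_j)=\tilde x_i-\tilde x_{i'}$, and use (10). ∎

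In Lemmas 4 and 5, we condition on an order satisfying (11). The next lemma shows that Step 1 finds a cluster of nearly minimal length. Its $\ell_1$ sampling argument follows Talagrand [24].

**Lemma 4.** Let $\delta=\delta_k$ and $\omega=\omega(\delta)$, and let $F([a,a+\omega])\ge\delta$. There is a grid level $\tau$ such that, with probability at least $1-2\zeta_k$,

$$\#\{i\in T:\ \varepsilon_i\in[a,a+\omega],\ |y_i-\vartheta_\tau^\top\tilde x_i|\le9\omega\}\ge\delta|T|/8.$$

**Proof.** Write $\varepsilon_i=F^{-1}(U_i)$ with independent uniform $U_i$. Choose a grid level $\tau$ such that $F^{-1}$ maps $(\tau-\delta/4,\tau+\delta/4)$ into $[a,a+\omega]$. Put $a_0=F^{-1}(\tau)$ and $J=\{i\in T:|U_i-\tau|<\delta/4\}$. Define

$$\xi_i=\begin{cases}\tau-1,&U_i\le\tau-\delta/4,\\ \tau-1/2,&i\in J,\\ \tau,&U_i\ge\tau+\delta/4.\end{cases}$$

These variables are independent, centered, and bounded by 1.

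Let $\mathcal V=\{(\vartheta^\top\tilde x_i)_{i\in T}:\vartheta\in\mathbb R^{q+1}\}$, and let $P$ be the orthogonal projection onto $\mathcal V$. We claim that, with probability at least $1-2\zeta_k$,

$$|\xi^\top u|\le\frac\delta{16}|u|_1\quad\text{and}\quad\sum_{i\in J}|u_i|\ge\frac\delta4|u|_1\qquad\text{for all }u\in\mathcal V.\tag{12}$$

For the first inequality, note that $|\xi^\top u|\le|P\xi|_\infty|u|_1$. Moreover, $(P\xi)_i=\tilde x_i^\top\nu$ with $\nu=\Sigma_T^{-1}\sum_{l\in T}\xi_l\tilde x_l$. By Hoeffding's lemma and (11), Lemma 1(ii) applies with $\Lambda=\sqrt2$. Thus $\mathbb P\{|P\xi|_\infty>C\Gamma(\zeta)\}\le\zeta$ for every $\zeta\le1/2$. Take $\zeta=\zeta_k$ and use (10).

The same tail bound holds with a vector $\sigma$ of uniform signs in place of $\xi$. Symmetrization and Lemma 1(iv) therefore give

$$\Big\|\sup_{u\in\mathcal V,\,|u|_1\le1}\Big|\sum_{i\in T}\big(1_{\{i\in J\}}-\tfrac\delta2\big)|u_i|\Big|\Big\|_{L^p}\le4\big\||P\sigma|_\infty\big\|_{L^p}\le C(w+\sqrt{hp}).$$

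Markov's inequality with $p=\log(2/\zeta_k)$, together with (10), proves the second inequality.

Assume (12), and put $u_i=\vartheta_\tau^\top\tilde x_i-\beta^\top x_i-a_0$, so that $u\in\mathcal V$. For $i\notin J$, the number $\xi_i$ is a subgradient of $\rho_\tau$ at $\varepsilon_i-a_0$. For $i\in J$, subadditivity of $\rho_\tau$ gives

$$\rho_\tau(\varepsilon_i-a_0-u_i)-\rho_\tau(\varepsilon_i-a_0)\ge\rho_\tau(-u_i)-|\varepsilon_i-a_0|\ge\tfrac12|u_i|-\xi_iu_i-\omega.$$

Summing over $T$ and using the optimality of $\vartheta_\tau$, we obtain

$$0\ge\tfrac12\sum_{i\in J}|u_i|-\xi^\top u-\omega|J|\ge\tfrac14\sum_{i\in J}|u_i|-\omega|J|.$$

Hence at least half of the indices in $J$ have $|u_i|\le8\omega$. Their residuals are at most $9\omega$ in absolute value. Finally, (12) applied to a constant vector gives $|J|\ge\delta|T|/4$. ∎

The following lemma turns a cluster into an error bound at every feature vector.

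**Lemma 5.** In round $k$, condition also on the data in $T$ and on all earlier rounds. Suppose that $\|\beta_{k-1}-\beta\|\le S$, that $s<S$, and that the following hold.

(a) Some interval $\Delta\subset[b-3S,b+3S]$ of length at most $2s$ has $F(\Delta)\ge\delta/16$.

(b) The window $\Omega=[b-12S,b+12S]$ has mass $\mu:=F(\Omega)\le434\delta$.

Then, with probability at least $1-4\zeta_k$, Problem (7) is convex and has a unique solution, which satisfies $\|\beta_k-\beta\|\le s$.

**Proof.** Write $\pi=\pi_k$ and $n=n_k$. The errors in fold $k$ remain i.i.d. under the conditioning. Assume $s>0$ until part (v).

*(i) Slopes of the score.* Put $v=\theta-\beta$, and let $\mathcal D$ be the feasible set in this variable. It contains the symmetric polytope $\mathcal D_0=\{v:\max_l|v^\top x_l|\le s\}$. On $\mathcal D$ we have $\max_l|v^\top x_l|\le3S$.

For a pair $j=(i,i')$, the argument of the loss is $D_j=\varepsilon_i-\varepsilon_{i'}-v^\top z_j$. Throughout $\mathcal D$,

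$$|m_j+D_j/2-(\varepsilon_i-b)|\le4S,\qquad|m_j-D_j/2-(\varepsilon_{i'}-b)|\le4S.\tag{13}$$

Define three indicators:

- $I_j^0=1$ if both errors lie in $\Delta$;
- $I_j^1=1$ if at least one error lies in $\Omega$;
- $I_j^2=1$ if both errors lie in $\Omega$.

The first term of (6) has slope at least $-1/(4S)$. It vanishes unless $|m_j|\le4S$ and $|D_j|\le8S$. By (13), it therefore vanishes throughout $\mathcal D$ when $I_j^2=0$.

The second term is nondecreasing. If $I_j^1=1$, then (13) keeps one argument of $\chi$ in $[-1,1]$, so this term has slope at least $2^{16}\delta/S$. Thus, on $\mathcal D$, the score $\psi(\cdot\,;m_j)$ has slope at least

$$\frac{2^{16}\delta}SI_j^1-\frac1{4S}I_j^2,\tag{14}$$

and absolute value at most $B_j:=I_j^2+2^{22}\delta$.

If $I_j^0=1$ and $v\in\mathcal D_0$, then $|m_j|\le4S$ and $|D_j|\le4s$. On $\mathcal D_0$ we may therefore add $I_j^0/(4s)$ to (14).

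*(ii) Convexity.* Let $c_j\in[0,1]$ be i.i.d. with mean $\bar c\ge\delta^2/512$. By Lemma 2, (10), and (11), with probability at least $1-\zeta_k$,

$$\frac{\bar c\pi}{16}I\preceq\sum_jc_jz_jz_j^\top\preceq15\bar c\pi I.$$

Since $\mu\ge F(\Delta)\ge\delta/16$, this applies to each of $W_jI_j^0$, $W_jI_j^1$, and $I_j^2$. With probability at least $1-3\zeta_k$, we obtain

$$\sum_jW_jI_j^0z_jz_j^\top\succeq\frac{\delta^2\pi}{2^{13}}I,\qquad\sum_jW_jI_j^1z_jz_j^\top\succeq\frac{\mu\pi}{32}I,\qquad\sum_jI_j^2z_jz_j^\top\preceq15\mu^2\pi I.\tag{15}$$

Under (15), the curvature of the objective on $\mathcal D$ is at least $(\mu\pi/S)(2048\delta-15\mu/4)$, which is nonnegative by (b). So the objective is convex on $\mathcal D$. On $\mathcal D_0$ it is strongly convex with modulus

$$\kappa=\frac{\delta^2\pi}{2^{15}s}.$$

Moreover, (11), (15), and (b) give $\sum_jB_j^2z_jz_j^\top\preceq C\delta^2\pi I$.

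*(iii) An odd Lipschitz representation.* Condition further on the unordered pairs $\{\varepsilon_i,\varepsilon_{i'}\}$. This fixes $m_j$, the three indicators, and $d_j=|\varepsilon_i-\varepsilon_{i'}|$. We have $\varepsilon_i-\varepsilon_{i'}=\sigma_jd_j$ with independent uniform signs, using an auxiliary sign when $d_j=0$.

The vector $t=(\sigma_jW_j)_j$ is uniform on $[-1,1]^n$, and the objective is

$$f_t(v)=\sum_j\big[(t_j)_+\,\ell(d_j-v^\top z_j;m_j)+(-t_j)_+\,\ell(-d_j-v^\top z_j;m_j)\big].$$

Part (i) applies to both orderings of each pair. Let $\mathcal G$ be the set of $t$ in the cube for which (15) holds with $W_j=|t_j|$. We need only consider nonempty $\mathcal G$. For $t\in\mathcal G$, let $v(t)$ be the unique minimizer of $f_t$ on $\mathcal D_0$. The set $\mathcal G$ is symmetric and $f_{-t}(-v)=f_t(v)$, so $v(-t)=-v(t)$.

Take $t,t'\in\mathcal G$ with minimizers $v,v'$. Strong convexity and the two first-order optimality conditions give

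$$\begin{aligned}\kappa|v'-v|^2&\le\langle\nabla f_t(v')-\nabla f_t(v),\,v'-v\rangle\\&\le\langle\nabla f_t(v')-\nabla f_{t'}(v'),\,v'-v\rangle\\&\le\sum_j|t_j-t_j'|\,B_j\,|z_j^\top(v'-v)|\ \le\ C\delta\sqrt\pi\,|t-t'|\,|v'-v|.\end{aligned}$$

Thus $v(\cdot)$ is Lipschitz on $\mathcal G$ with constant $\Lambda=Cs/(\delta\sqrt\pi)$. Extend it to $\mathbb R^n$ by Kirszbraun's theorem, and take the odd part of the extension. The resulting map $\bar v$ is odd and $\Lambda$-Lipschitz, and it agrees with $v$ on $\mathcal G$.

*(iv) Concentration.* The vector $t$ is the image of a standard normal vector under the coordinatewise 1-Lipschitz map $2\Phi-1$. Since $\bar v$ is odd, $\mathbb E\bar v(t)=0$. Gaussian concentration therefore gives $\mathbb Ee^{a^\top\bar v(t)}\le e^{\Lambda^2|a|^2/2}$ for all $a$. By Jensen's inequality, $w(\mathcal X)\le w$. Lemma 1(ii) and (10) now show that, with probability at least $1-\zeta_k$,

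$$\|\bar v(t)\|\le C\Lambda\Gamma_k\le s/2.$$

On this event and (15), the point $v(t)$ is interior to $\mathcal D_0$ and hence stationary. It minimizes the convex function $f_t$ on all of $\mathcal D$. Strong convexity near $v(t)$ makes it the only minimizer. This proves the lemma for $s>0$.

*(v) The case $s=0$.* Conditions (a) and (b) also hold with any $s'\in(0,S)$ in place of $s$. Let $f^{s'}$ be the corresponding objective, and let $s'\downarrow0$ along a sequence. By the reverse Fatou lemma, with probability at least $1-4\zeta_k$, the conclusions of (ii)–(iv) hold along a subsequence. On this subsequence the minimizers satisfy $\|v_{s'}\|\le s'/2$.

The Euclidean ball about $v_{s'}$ with radius $\varrho=s'/(2\sqrt h)$ lies in the region of strong convexity. By convexity on $\mathcal D$,

$$f^{s'}(v)-f^{s'}(v_{s'})\ge\tfrac12\kappa\varrho\,|v-v_{s'}|\qquad\text{for }v\in\mathcal D,\ |v-v_{s'}|\ge\varrho.$$

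The product $\kappa\varrho$ is positive and does not depend on $s'$. Also $|f^{s'}-f^0|\le2ns'$. In the limit, $f^0$ is convex on $\mathcal D$, and $f^0(v)>f^0(0)$ for every nonzero $v\in\mathcal D$. Hence $\beta_k=\beta$. ∎

We can now bound the regression error.

**Theorem 1.** Suppose that Assumption 1 holds and $C_*\Gamma(\eta)\le1/2$. For every $\beta$ and $F$ in model (2), with probability at least $1-\eta/2$,

$$\|\hat\beta-\beta\|\le\hat s\le9\,\omega(\delta_K).$$

On this event, $\hat\beta=\beta$ if $F$ has an atom of mass at least $\delta_K$.

**Proof.** Consider the sets

$$\{(x,\varepsilon):\ |\varepsilon-\vartheta^\top\tilde x|\le s,\ |\varepsilon-b|\le s'\},$$

indexed by all $\vartheta$, $b$, $s$, and $s'\le\infty$. Each is an intersection of at most four half-spaces, so the class has VC dimension at most $C(q+1)$. Apply Lemma 1(v) on $T$, and use $(q+1)/N\le h$ and (10). With probability at least $1-\zeta_k$, all empirical frequencies are within $C\Gamma_k\le\delta_k/16$ of their expectations.

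We work on these events and those of Lemmas 3 and 4, and prove by induction that

$$\|\beta_k-\beta\|\le s_k\le9\,\omega(\delta_k).\tag{16}$$

Consider round $k$. We have $\|\beta_{k-1}-\beta\|\le S$, by the induction hypothesis if $k\ge2$ and trivially if $k=1$.

If $S\le9\omega(\delta)$, the second inequality in (16) is immediate. Otherwise, the indices counted in Lemma 4 satisfy $|e_i-a|\le S+\omega(\delta)\le2S$. Then (5) holds with $s=9\omega(\delta)$ and $b=a$, which again gives the second inequality.

If Step 2 is skipped, the first inequality is inherited. Otherwise we verify the conditions of Lemma 5. Every index counted in (5) has its error in

$$\Delta_i=\{\varepsilon:\ |\varepsilon+\beta^\top x_i-\vartheta_\tau^\top\tilde x_i|\le s,\ |\varepsilon-b|\le3S\}.$$

The uniform frequency bound gives $|T|^{-1}\sum_{i\in T}F(\Delta_i)\ge\delta/16$, so some $\Delta_i$ satisfies (a).

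For $k=1$, condition (b) is trivial. For $k\ge2$, we have $0<S\le9\omega(2\delta)$. Thus $\Omega$ has length at most $216\,\omega(2\delta)$, and (1) gives (b).

Lemma 5 now yields (16), except with conditional probability $4\zeta_k$. The total failure probability is at most $(2+2+1+4)\sum_k\zeta_k<\eta/2$. ∎

**Theorem 2. (Minimax radius)** There is an absolute constant $C$ such that, in model (2), for every design and set $\mathcal X$ satisfying Assumption 1 and every $\eta\in(0,1/2]$,

$$\tfrac16\min\{1,\gamma_\eta\}\le r^*_\eta\le C\min\{1,\gamma_\eta\}.$$

If $C_*\Gamma(\eta)\le1/2$, the estimator (8) satisfies (3) with $r=20\delta_K\le C\gamma_\eta$. The lower bound holds even when $F$ is known to be normal with variance 1.

**Proof.** *Upper bound.* The radius 1 is always valid. By (4), this settles the case $C_*\Gamma(\eta)>1/2$.

Otherwise, let $F_N$ be the empirical distribution of the true errors. The DKW inequality [7] states that $\mathbb P\{d_K(F_N,F)>u\}\le2e^{-2Nu^2}$. Hence $d_K(F_N,F)\le\delta_K$ with probability at least $1-\eta/2$.

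On the event of Theorem 1, the atoms of $\hat F_x$ satisfy

$$\big|y_i+\hat\beta^\top(x-x_i)-(\beta^\top x+\varepsilon_i)\big|\le2\hat s\qquad(i\le N,\ x\in\mathcal X).\tag{17}$$

Therefore $F_N(t-2\hat s)\le\hat F_x(t+\beta^\top x)\le F_N(t+2\hat s)$.

We also have $F(t+2\hat s)-F(t)\le19\delta_K$ for all $t$. This is trivial if $\hat s=0$, and otherwise it follows from (1) and $2\hat s\le18\omega(\delta_K)$. Thus (3) holds with $r=20\delta_K$. By the maximality of $K$ and (4), $r\le40C_*\Gamma(\eta)\le C\gamma_\eta$.

*Lower bound.* Suppose that (3) holds with some $r\le1/4$ in the submodel $F_x=N(\vartheta^\top\tilde x,1)$, $\vartheta\in\mathbb R^{q+1}$. Call $\vartheta$ covered if its distributions are within $r$ of $\hat F_x$ for all $x\in\mathcal X$.

We have $d_K(N(a,1),N(a',1))=2\Phi(|a-a'|/2)-1$. So any two covered parameters satisfy

$$\sup_{x\in\mathcal X}|(\vartheta-\vartheta')^\top\tilde x|\le2\Phi^{-1}(\tfrac12+r)\le6r.$$

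The covered set therefore lies in a translate of the symmetric convex set $\{\vartheta:\sup_x|\vartheta^\top\tilde x|\le6r\}$.

Give $\vartheta$ the prior $N(0,\lambda^2I)$. Given the data and any auxiliary randomization, the posterior is normal with covariance $(1+\lambda^{-2})^{-1}I$. By Anderson's inequality, a translate of a symmetric convex set has the largest normal measure when it is centered at the mean. Averaging over the data gives

$$1-\eta\le\mathbb P\{Z\le6r\sqrt{1+\lambda^{-2}}\}.$$

Letting $\lambda\to\infty$ yields $r\ge\gamma_\eta/6$. Hence $r^*_\eta\ge\min\{1/4,\gamma_\eta/6\}$. ∎

**Corollary 1. (Finite-sample guarantee)** Under the conditions of Theorem 1, for every $\beta$ and $F$, the following hold with probability at least $1-\eta$, simultaneously for all $x\in\mathcal X$.

(i) For every $\alpha\in(0,1)$, the $\alpha$-quantile $\hat Q$ of $\hat F_x$ satisfies $F_x(\hat Q-)-r\le\alpha\le F_x(\hat Q)+r$.

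(ii) For every $\alpha$ with $2r<\alpha<1-2r$, any solution $\hat v_x$ of (9) satisfies

$$R(\hat v_x,F_x)\le\hat R_x\le2r\,[F^{-1}(\alpha+2r)-F^{-1}(\alpha-2r)].$$

(iii) For every $p\ge1$, the $p$-Wasserstein distance satisfies $d_{W,p}(\hat F_x,F_x)\le d_{W,p}(F_N,F)+2\hat s$. Moreover, $\hat s\le C\gamma_\eta\,\omega(1/2)$.

**Proof.** Work on the event used in the upper bound of Theorem 2. Part (i) follows from $d_K(\hat F_x,F_x)\le r$.

For (ii), the ambiguity set contains $F_x$, which gives the first inequality. For the second, evaluate $U$ at $F_x^{-1}(\alpha)$ and use $F^+\le F_x+2r$ and $F^-\ge F_x-2r$. On their ranges of integration, both integrands are at most $2r$ and vanish outside $[F_x^{-1}(\alpha-2r),F_x^{-1}(\alpha+2r)]$.

For (iii), use the coupling (17) and the triangle inequality. Cutting a shortest interval of mass at least $1/2$ into $2^{K-1}$ equal parts gives $\omega(\delta_K)\le2\delta_K\omega(1/2)$, which bounds $\hat s$. ∎

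**Remark 1.** The certificate $\hat R_x$ and the bound $\hat s$ are computed from the data alone. In (iii), $2\hat s$ plays the role of the two regression terms $r_{N2}+r_{N3}$ of Ref. [4]. It needs no variance bound and does not depend on $p$. Tail assumptions are needed only to bound $d_{W,p}(F_N,F)$, which involves no regression.

**Remark 2.** The requirement that $\mathcal X$ contain the design points cannot simply be dropped. Take $N=q+1$ and $\mathcal X=\{0\}$, so that $\gamma_\eta\to0$ as $N\to\infty$ for fixed $\eta$. Unit-variance normal noise with the prior $\vartheta\sim N(0,3I)$ gives the same data distribution as variance-four normal noise with $\vartheta=0$. Since $\inf_ad_K(N(a,1),N(0,4))>0$, the minimax radius stays bounded away from zero when $\eta<1/2$.

## 5 Comparison with OLS and SAA

For finite $\mathcal X$, a union bound gives $\gamma_\eta\le\sqrt{2h\log(2|\mathcal X|/\eta)}$. In particular, suppose $\mathcal X$ consists of the design points and $h=O(q/N)$. Our estimator is then consistent, uniformly over all error distributions, whenever $q\log N/N\to0$.

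The next example shows that neither classical method satisfies the upper bound of Theorem 2. The failure of SAA is an instance of the accumulation of bias described by Huber [9].

Let $n$ be odd and $L=n^4$. Consider a one-way layout with $L$ cells of size $n$ and $L$ cells of size $3n$. Let $x^\circ$ be the affine combination of the cell feature vectors with coefficient $1/(2L)+L^{-1/2}$ on each small cell and $1/(2L)-L^{-1/2}$ on each large cell. Let $\mathcal X$ consist of the design points and $x^\circ$.

**Proposition 2.** In this design, $\gamma_\eta\to0$ as $n\to\infty$ for fixed $\eta$. Nevertheless, the following hold.

(i) Under Cauchy errors, if OLS replaces $\hat\beta$ in (8), then $\sup_xd_K(\hat F_x,F_x)\ge1/2-o_{\mathbb P}(1)$.

(ii) Under standard exponential errors, the SAA median prediction $\hat v$ at $x^\circ$ satisfies $F_{x^\circ}(\hat v)\to1$ in probability.

**Proof.** The squared coefficients of $x^\circ$ sum to at most 3. Hence $h\le3/n$ and $\gamma_\eta=O(\sqrt{\log n/n})$.

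(i) The errors of the cell means are independent Cauchy variables with a common scale, so their range $D$ tends to infinity in probability. The fitted distributions are translates of one distribution by the cell means. By the triangle inequality, one of the two extreme cells has Kolmogorov error at least $\frac12d_K(F,F(\cdot-D))$, which tends to $1/2$.

(ii) SAA fits the cell medians. The median of $n$ standard exponential variables has variance at most $2/n$ and mean

$$\mu_n=\sum_{j=(n+1)/2}^n\frac1j=\log2+\frac1{2n}+O(n^{-2}).$$

Thus $\hat v-\beta^\top x^\circ$ has variance $O(1/n)$ and mean

$$\tfrac12(\mu_n+\mu_{3n})+\sqrt L\,(\mu_n-\mu_{3n})=n/3+O(1).$$

It therefore tends to infinity in probability. ∎

## 6 Conclusions

For a linear model with i.i.d. errors and a full-rank fixed design, we determined the distribution-free Kolmogorov radius, up to absolute constants, on any bounded feature set containing the design points. It has the same order as the radius needed for normal errors with known variance. When this radius is small, the resulting ambiguity sets give simultaneous quantile guarantees and computable regret certificates without any bound on the error distribution.

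The constants in our construction are very large and have not been optimized, so we make no claim about its numerical performance at moderate sample sizes. Practical constants, the optimal radius at a single feature vector, and extensions to heteroscedastic or nonlinear models are left for future work.
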